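\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Sharp Thresholds for Second- and Higher-Order Sufficient Optimality
Conditions for an Elliptic Optimal Control Problem with Exponential
Nonlinearity and Discrete Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns sufficient optimality conditions for a tracking problem with
an $\ell^2$ Tikhonov term, governed by a planar exponential elliptic equation with
countably many isolated point sources. The masses range over a box in $\ell^1$
whose upper bounds are less than $4\pi$. Let $w_n^*$ be its $n$-th largest side
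length. At a stationary point, $\ell^2$-coercivity of the Hessian on the extended
critical cone implies local optimality if $w_n^*=o(n^{-2})$. We show that this rate
cannot be relaxed. For every box that contains the origin and violates the rate,
we construct source points and smooth data such that the cost has zero gradient at
the origin and a Hessian arbitrarily close to that of the Tikhonov term, although
the origin is not a local minimizer. For the analogous test with the Taylor
polynomial of degree $k$, the rate $o(n^{-k/(k-1)})$ is sufficient. It is also
necessary when the lower bounds and the distributed source vanish and the points
approach an interior point, at summable distances, within a sector of opening less
than $\pi$. In that setting, for infinite-dimensional boxes with
$w_n^*=O(n^{-s})$, $s>1$, we find the exact order of the worst-case modulus of
stability under $\ell^2$-quadratic growth; it is never Lipschitz. Finally,
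coercivity in a norm that also includes the linearized state is sufficient for
every box.
\end{abstract}

\noindent\textbf{AMS classification:} 49K20, 49K40, 35J61, 90C48.

\section{Introduction}

We study the optimal control problem
\begin{equation}\label{P}\tag{P}
\left\{
\begin{aligned}
&\min_{u=(u_i)\in\ell^1} J(u):=\frac12\norm{y_u-y_d}_{L^2(\Omega)}^2
 +\frac{\nu}{2}\sum_{i=1}^\infty u_i^2\\
&\text{subject to }\alpha_i\le u_i\le\beta_i\quad\text{for all } i\ge1,
\end{aligned}
\right.
\end{equation}
where $\nu>0$ and the state $y_u$ solves
\begin{equation}\label{state}
-\Delta y+e^y-1=f_0+\sum_{i=1}^\infty u_i\delta_{x_i}\ \text{ in }\Omega,
\qquad y=0\ \text{ on }\Gamma .
\end{equation}
Here $\Omega\subset\R^2$ is a bounded Lipschitz domain with boundary $\Gamma$, the
points $x_i\in\Omega$ are isolated from one another, $\alpha,\beta\in\ell^1$, and
$\beta_i<4\pi$. We call $w_i:=\beta_i-\alpha_i$ the \emph{widths} of the box and
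write $(w_n^*)$ for their nonincreasing rearrangement.

\medskip

The role of the mass $4\pi$ in \eqref{state} goes back to V\'azquez \cite{Vazquez}
and Brezis \& Merle \cite{BM}. For nonlinearities of polynomial growth, necessary
and sufficient second-order conditions were obtained by Casas \& Kunisch \cite{CK}
for measure-valued controls, and by Ot\'arola \cite{Otarola} for finitely many
point sources. Nhu \cite{Nhu} derived first-order conditions for the exponential
nonlinearity with finitely many sources.

Problem \eqref{P} was introduced by Nhu, Son, Sang \& Duy \cite{NSSD}. They assume
that
\begin{equation}\label{log}
\sum_{i=1}^\infty\beta_i^+\ln\frac1{\rho_i}<\infty,\qquad
\rho_i:=\min\Big\{\tfrac12\inf_{j\ne i}|x_i-x_j|,\ \mathrm{dist}(x_i,\Gamma)\Big\},
\end{equation}
and prove, by passing to the limit from finitely supported directions, that a
generalized Hessian is nonnegative on the critical cone at every local minimizer.
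They leave sufficient conditions open, and we know of no later work on that
question.

Two obstacles to sufficiency in infinite dimensions are classical; see the survey
\cite{CTsurvey}. The first is the two-norm discrepancy \cite{Ioffe}: the Hessian is
coercive only in a norm weaker than the one in which the cost is smooth. The second
is that the critical cone can be too small \cite{Dunn}, which is remedied by
extending it \cite{DHPY}. For the standard semilinear problems with distributed
controls, a Tikhonov term removes both obstacles \cite{CT}. Without that term, one
asks for coercivity with respect to the linearized state \cite{Casas}; see
\cite{FJ} for recent work. A different limitation of second-order conditions,
concerning the existence of perturbed solutions, is exhibited in \cite{Wachsmuth}.

\medskip

Our aim is to find how far the necessary conditions of \cite{NSSD} can be
strengthened to sufficient ones. In contrast with \cite{CT}, the Tikhonov term
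does not settle the matter, and the answer depends on the decay of the widths.

\begin{itemize}
\item Coercivity in $\ell^2$ on the extended critical cone is sufficient if
$w_n^*=o(n^{-2})$ (Theorem~\ref{thm:suff}). For \emph{every} other box containing
$0$, there are source points and smooth data such that $J'(0)=0$ and $J''(0)$ is as
close as we like to $\nu\,\mathrm{Id}$ on all of $\ell^2$, yet $0$ is not a local
minimizer (Theorem~\ref{thm:main}). For the constraints $|u_i|\le i^{-s}$, the
second-order test is thus valid for all data if and only if $s>2$.

\item Quadratic growth in $\ell^2$ of the Taylor polynomial of degree $k\ge2$ is
sufficient if $w_n^*=o(n^{-k/(k-1)})$. This rate is also necessary under
Assumption (A3) below, which asks that $f_0=0$, $\alpha=0$, and that the points
converge summably within a sector (Theorem~\ref{thm:order}). Under (A3), strict
inequality in the condition of \cite{NSSD} is not sufficient for any
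infinite-dimensional box (Proposition~\ref{prop:cone}).

\item Under quadratic growth in $\ell^2$, a perturbation of size $\varepsilon$ in
$y_d$ moves the local minimizer by $O(\sum_i\min\{\varepsilon,w_i\})$ in $\ell^1$.
Under (A3), this order is attained for every infinite-dimensional box with
$w_n^*=O(n^{-s})$, $s>1$ (Theorem~\ref{thm:stab}).

\item If the $L^2$-norm of the linearized state is added to the $\ell^2$-norm,
then coercivity on the extended cone is sufficient for every box
(Theorem~\ref{thm:graph}).
\end{itemize}

The positive results do not need \eqref{log}. The counterexamples can be chosen to
satisfy it whenever $\sum_i\beta_i^+\ln i<\infty$.

The mechanism behind the counterexamples is as follows. A mass $t$ spread evenly
over $n$ sources has Tikhonov cost $\nu t^2/(2n)$. If these sources are close to an
accumulation point $a$, the equation sees approximately $t\delta_a$. Thus
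$\delta_a$ acts as an additional direction, which does not belong to $\ell^1$ and
has no second-order Tikhonov cost. The box permits $t=nw_n^*$, so a cubic term in
$t$ can prevail when $n^2w_n^*$ does not tend to $0$. The main work is to realize
this degenerate direction in \eqref{P} while keeping the Hessian coercive.

\medskip

Section~\ref{sec:not} fixes the notation and the assumptions.
Section~\ref{sec:est} contains the estimates for equations with measures and the
smoothness of the cost. Sufficient conditions are proved in
Section~\ref{sec:suff}, and the counterexamples and lower bounds in
Section~\ref{sec:sharp}. An appendix collects elementary facts on summable
sequences.

\section{Notation and main assumptions}\label{sec:not}

\paragraph{Notation.}
The norms of $\ell^1$ and $\ell^2$ are $\norm{\cdot}_1$ and $\norm{\cdot}_2$.
Lebesgue spaces and integrals are over $\Omega$ unless stated otherwise. The space
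of finite signed measures on $\Omega$ is $\M$, and $\mu_h:=\sum_ih_i\delta_{x_i}$
for $h\in\ell^1$. The admissible set $U_{ad}$ of \eqref{P} is compact in $\ell^1$.
Hence all $\ell^p$-norms, $1\le p\le\infty$, define the same local minimizers. For
a nonnegative $b\in\ell^1$ and $\lambda>0$, we put
\[
\Theta_b(\lambda):=\sum_{i=1}^\infty\min\{\lambda,b_i\},\qquad \Theta:=\Theta_w .
\]

Let $G$ be the Green operator of $-\Delta$ with zero boundary values. Its kernel
lies between $0$ and $\frac1{2\pi}\ln(\mathrm{diam}\,\Omega/|x-\xi|)$. Equations
with measure data are understood in the usual way, by applying $G$. We use three
standard facts.
\begin{itemize}
\item[(G1)] For $1\le q<\infty$, one has
$\norm{G\eta}_{L^q}\le Cq\norm{\eta}_{\M}$, and $G$ maps weak-$*$ convergent
sequences in $\M$ to convergent sequences in $L^q$.
\item[(G2)] For $r>1$, $G$ is bounded from $L^r$ to
$H^1_0\cap C^{0,\theta}(\overline\Omega)$ for some $\theta\in(0,1)$. It is bounded
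from $L^4$ to $C^1(B)$ for every closed disc $B\subset\Omega$; see
\cite[Chaps.~8, 9]{GT}.
\item[(G3)] If $\norm{\eta}_{\M}<4\pi$, then $e^{G\eta}\in L^1$. This follows from
the kernel bound and Jensen's inequality, as in \cite[Thm.~1]{BM}.
\end{itemize}

\paragraph{Assumptions.}
\begin{itemize}
\item[(A1)] $\Omega\subset\R^2$ is a bounded Lipschitz domain, and the points
$x_i\in\Omega$ satisfy $\rho_i>0$ for all $i$. Moreover, $\nu>0$, $y_d\in L^2$, and
$f_0\in L^p$ for some $p>1$.
\item[(A2)] $\alpha,\beta\in\ell^1$ and $\alpha_i\le\beta_i<4\pi$ for all $i$.
\item[(A3)] $f_0=0$, $\alpha=0$, and there are $a\in\Omega$ and $\omega\in\R^2$
such that
\[
\sum_{i=1}^\infty|x_i-a|<\infty,\qquad
\omega\cdot(x_i-a)\ge|x_i-a|\quad\text{for all large } i.
\]
\end{itemize}
Assumptions (A1) and (A2) are always in force, while (A3) is used only where it is
stated. An example of points as in (A3) is $x_i=a+(\sigma i^{-2},0)$ with small
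$\sigma>0$. Then $\rho_i\ge ci^{-3}$, so \eqref{log} holds if
$\sum_i\beta_i\ln i<\infty$.

\section{Estimates for elliptic equations with measures}\label{sec:est}

We start with the linear equation
\begin{equation}\label{lin}
-\Delta z+Vz=\eta\ \text{ in }\Omega,\qquad z=0\ \text{ on }\Gamma .
\end{equation}

\begin{lemma}\label{lem:lin}
Let $0\le V\in L^r$ with $r>1$. Then $z\mapsto z+G(Vz)$ is invertible on
$C(\overline\Omega)$. For each $\eta\in\M$, equation \eqref{lin} has a unique
solution in $\bigcap_{q<\infty}L^q$. It satisfies $|z|\le G|\eta|$ and, for every
$\sigma>0$,
\begin{equation}\label{mean}
|z(x)|\le\frac{\norm{z}_{L^2}}{\sigma}
+\frac1{2\pi}\int\ln^+\frac{\sigma}{|x-\xi|}\,d|\eta|(\xi)
\quad\text{for a.e. } x\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
By (G2), $z\mapsto G(Vz)$ is compact on $C(\overline\Omega)$ and on $L^q$ for large
$q$. A solution of $z+G(Vz)=0$ lies in $H_0^1\cap L^\infty$, and testing with $z$
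shows that it vanishes. The Fredholm alternative gives invertibility, existence,
and uniqueness.

Let first $\eta\in L^\infty$. The maximum principle gives $|z|\le G|\eta|$. Test
\eqref{lin} with $\phi z/\sqrt{z^2+\epsilon}$, where
$0\le\phi\in C_c^\infty(\R^2)$, and let $\epsilon\to0$. This yields Kato's
inequality $-\Delta|z|\le|\eta|$ in $\mathcal D'(\R^2)$, with $z$ and $\eta$
extended by zero. Both inequalities extend to $\eta\in\M$ by (G1), after cutting
off and mollifying $\eta^+$ and $\eta^-$ separately.

Thus $|z|$ minus the logarithmic potential of $|\eta|$ is subharmonic in $\R^2$.
The value of $\ln(1/|\cdot-\xi|)$ at $x$ exceeds its mean over the disc
$B(x,\sigma)$ by at most $\ln^+(\sigma/|x-\xi|)$. The sub-mean-value property and
the Cauchy--Schwarz inequality now give \eqref{mean}.
\end{proof}

We shall need a Dirac mass at a point that is not among the $x_i$. We therefore
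consider \eqref{state} with $\mu_u$ replaced by any element of the open convex set
\[
\mathcal O:=\{\mu\in\M\mid \mu(\{x\})<4\pi\text{ for all }x\in\Omega\}.
\]
The next result is a routine consequence of (G3). For finitely many sources,
continuous differentiability was shown in \cite{Nhu}.

\begin{proposition}\label{prop:analytic}
For each $\mu\in\mathcal O$, the state equation has a unique solution $S(\mu)$ with
$e^{S(\mu)}\in L^1$, and
\[
S(\mu)\le M+G\mu,\qquad M:=\norm{G(1+f_0)}_{L^\infty}.
\]
The map $\mu\mapsto S(\mu)-G\mu$ is real analytic from $\mathcal O$ to
$C(\overline\Omega)$. Near each point of $\mathcal O$, the maps
$\mu\mapsto e^{G\mu}$ and $\mu\mapsto e^{S(\mu)}$ are analytic into $L^r$ for some
$r>1$. Near $\mu=0$, one can take $r=4$.
\end{proposition}

\begin{proof}
Fix $\mu\in\mathcal O$. Cover $\overline\Omega$ by finitely many discs whose
doubles have $\mu^+$-measure less than $4\pi$. On each disc, the potential of the
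mass outside its double is bounded. Hence (G3) gives $e^{G\mu}\in L^{r_0}$ for some
$r_0>1$. By (G1), the $n$-linear map
$(\eta_1,\dots,\eta_n)\mapsto\frac1{n!}\prod_jG\eta_j$ into $L^q$ has norm at most
$(Cqn)^n/n!\le(Cqe)^n$. So $\eta\mapsto e^{G\eta}$ is analytic near $0$ into any
given $L^q$, $q<\infty$. H\"older's inequality proves the assertions on $e^{G\mu}$.

With $y=G\mu+v$, the state equation becomes
\begin{equation}\label{fixed}
v=G\big(1+f_0-e^{G\mu}e^v\big).
\end{equation}
The right-hand side maps $\{v\in C(\overline\Omega)\mid v\le M\}$ continuously into
a compact subset of itself, so Schauder's theorem provides a solution. Every
solution satisfies $v\le M$. It therefore lies in $H^1_0\cap C(\overline\Omega)$,
and it is unique by monotonicity. By Lemma~\ref{lem:lin}, the analytic implicit
function theorem applies to \eqref{fixed} and gives the remaining assertions.
\end{proof}

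We abbreviate $S(\mu_u)$ to $S(u)$. A difference of two states solves \eqref{lin}
with a suitable $V$, so that
\begin{equation}\label{lip}
\norm{S(u)-S(u')}_{L^q}\le C_q\norm{u-u'}_1\qquad(u,u'\in U_{ad},\ q<\infty).
\end{equation}
Put $F(\mu):=\frac12\norm{S(\mu)-y_d}_{L^2}^2$. Then
$J(u)=F(\mu_u)+\frac\nu2\norm u_2^2$ is analytic on an $\ell^1$-neighborhood of
$U_{ad}$. With $V=e^{S(\mu)}$, the function $z=S'(\mu)\eta$ solves \eqref{lin}, and
$S''(\mu)\eta^2$ solves \eqref{lin} with datum $-Vz^2$. The adjoint state
$\varphi_\mu$ is the solution with datum $S(\mu)-y_d$. It is H\"older continuous by
(G2), and the symmetry of $G$ gives
\begin{equation}\label{der}
F'(\mu)\eta=\int\varphi_\mu\,d\eta,\qquad
F''(\mu)\eta^2=\int(1-V\varphi_\mu)z^2\,dx .
\end{equation}
In particular, on $U_{ad}$ the generalized derivatives of \cite{NSSD} are
Fr\'echet derivatives.

\section{Sufficient optimality conditions}\label{sec:suff}

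Fix $\bar u\in U_{ad}$, with state $\bar y$ and adjoint state $\bar\varphi$. We
call $h$ \emph{feasible} if $\bar u+h\in U_{ad}$; then $|h_i|\le w_i$. Smallness of
$h$ always refers to $\norm h_1$. Set
\[
d_i:=\bar\varphi(x_i)+\nu\bar u_i,\qquad z_h:=S'(\bar u)h,\qquad
T_k(h):=\sum_{j=1}^k\frac1{j!}J^{(j)}(\bar u)h^j .
\]
The point $\bar u$ is \emph{stationary} if $J'(\bar u)h=\sum_id_ih_i\ge0$ for all
feasible $h$. In that case $J'(\bar u)h=\sum_i|d_ih_i|$ for all feasible $h$. For
$\tau\ge0$, define
\[
C^\tau_{\bar u}:=\{h\in\ell^1\mid h_i\ge0\text{ if }\bar u_i=\alpha_i,\
h_i\le0\text{ if }\bar u_i=\beta_i,\ h_i=0\text{ if }|d_i|>\tau\}.
\]
The necessary condition of \cite{NSSD} is $J''(\bar u)h^2\ge0$ on the critical cone
$C^0_{\bar u}$. We consider the following conditions, each required for some
$\gamma>0$:
\begin{align}
&\bar u\text{ is stationary, and } J''(\bar u)h^2\ge\gamma\norm h_2^2
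\text{ on }C^\tau_{\bar u}\text{ for some }\tau>0;\tag{SC}\label{SC}\\
&T_k(h)\ge\gamma\norm h_2^2\text{ for all small feasible }h;
\tag{T$_k$}\label{Tk}\\
&J(\bar u+h)-J(\bar u)\ge\gamma\norm h_2^2\text{ for all small feasible }h.
\tag{QG}\label{QG}
\end{align}

\begin{lemma}\label{lem:cone}
Let $\bar u$ be stationary, let $\tau>0$, and let $Q$ be a continuous quadratic
form on $\ell^1$ with $J''(\bar u)h^2\ge Q(h)$ on $C^\tau_{\bar u}$. Then
$T_2(h)\ge\frac12J'(\bar u)h+\frac12Q(h)$ for all small feasible $h$.
\end{lemma}

\begin{proof}
Write $h=h'+h''$, where $h''$ is the restriction of $h$ to
$\{i\mid|d_i|>\tau\}$. Then $h'\in C^\tau_{\bar u}$ and
$\tau\norm{h''}_1\le J'(\bar u)h$. Comparing $h$ with $h'$, we get
\[
J''(\bar u)h^2-Q(h)\ge-C\norm h_1\norm{h''}_1\ge-J'(\bar u)h
\]
as soon as $C\norm h_1\le\tau$.
\end{proof}

\subsection{Conditions in the $\ell^2$-norm}

\begin{theorem}\label{thm:suff}
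Let $k\ge2$ and assume that
\begin{equation}\label{Wk}\tag{W$_k$}
w_n^*=o\big(n^{-k/(k-1)}\big).
\end{equation}
Then \eqref{Tk} and \eqref{QG} are equivalent. If $w_n^*=o(n^{-2})$, then
\eqref{SC} implies \eqref{QG}.
\end{theorem}

\begin{proof}
By Taylor's theorem and Lemma~\ref{lem:seq}(c),
\[
J(\bar u+h)-J(\bar u)-T_k(h)=O(\norm h_1^{k+1})=o(\norm h_2^2)
\]
for feasible $h\to0$. This gives the equivalence. By Lemma~\ref{lem:cone},
\eqref{SC} implies (T$_2$).
\end{proof}

\subsection{A condition that is valid for every box}

The use of the linearized state follows \cite{Casas,CK}. The difficulty here is
that both $e^{\bar y}$ and the increments of the state may be unbounded. We
overcome it by observing that stationarity makes $\bar\varphi$ small wherever the
control can move cheaply.

\begin{theorem}\label{thm:graph}
Let $\bar u$ be stationary and assume that, for some $\gamma,\tau>0$,
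\begin{equation}\label{graph}
J''(\bar u)h^2\ge\gamma\big(\norm h_2^2+\norm{z_h}_{L^2}^2\big)
\quad\text{for all }h\in C^\tau_{\bar u}.
\end{equation}
Then there is $c>0$ such that, for all small feasible $h$,
\[
J(\bar u+h)-J(\bar u)\ge c\big(\norm h_2^2+\norm{S(\bar u+h)-\bar y}_{L^2}^2\big).
\]
\end{theorem}

\begin{proof}
Let $h\ne0$ be feasible, and put $v:=S(\bar u+h)-\bar y$, $z:=z_h$, and
\[
N^2:=J'(\bar u)h+\norm h_2^2+\norm v_{L^2}^2 .
\]
Since $N\to0$ as $h\to0$, we may assume $N\le1$. By
Proposition~\ref{prop:analytic}, the function $W:=\exp(M+G\mu_{\beta^+})\ge1$ lies
in $L^r$ for some $r>1$, and $e^{S(u)}\le W$ for all $u\in U_{ad}$. The function
$v$ solves \eqref{lin} with $\eta=\mu_h$ and a coefficient between $0$ and $W$, so
it satisfies \eqref{mean}. Let $\theta\in(0,1)$ be a H\"older exponent of
$\bar\varphi$. Fix $q\ge32/\theta$ so large that $q':=q/(q-1)<r$.

\emph{Step 1: $\norm{Wv^2}_{L^{q'}}\le CN^{2-8/q}$.}
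Choose $n$ with $q\sum_{i>n}\beta_i^+<4\pi$, and set
$U:=\bigcup_{i\le n}B(x_i,\rho_i)$. By (G3), $W\in L^q(\Omega\setminus U)$.
H\"older's inequality, interpolation, and \eqref{lip} give
\[
\norm{Wv^2}_{L^{q'}(\Omega\setminus U)}\le C\norm v_{L^{2q/(q-2)}}^2
\le C\norm v_{L^2}^{2-8/q}\norm v_{L^4}^{8/q}\le CN^{2-8/q}.
\]
For $x\in B(x_i,\rho_i)$, only the source $x_i$ contributes to \eqref{mean} with
$\sigma=\rho_i$. As $|h_i|\le N$, we obtain $\norm v_{L^s(U)}\le C_sN$ for all
$s<\infty$. Since $q'<r$, it follows that $\norm{Wv^2}_{L^{q'}(U)}\le CN^2$.

\emph{Step 2: $\norm{\bar\varphi v}_{L^q}\le CN^{\theta/2}$.}
By stationarity,
\[
\sum_i|\bar\varphi(x_i)h_i|\le\sum_i|d_ih_i|+\nu\norm{\bar u}_2\norm h_2\le CN .
\]
Multiply \eqref{mean} by $|\bar\varphi(x)|$, and use
$|\bar\varphi(x)|\le|\bar\varphi(x_i)|+C\sigma^\theta$ for $|x-x_i|<\sigma$. For
$\sigma\le1$, this gives
\[
\norm{\bar\varphi v}_{L^q}\le C\big(N/\sigma+N+\sigma^\theta\norm w_1\big).
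\]
Now take $\sigma=N^{1/2}$.

\emph{Step 3: the remainder.}
Put $V:=e^{\bar y}$. The function $v-z$ solves \eqref{lin} with datum
$-V(e^v-1-v)$, whose modulus is at most $Wv^2$. Pairing this equation with
$\bar\varphi$ and using \eqref{der}, we find
\begin{multline}\label{rem}
J(\bar u+h)-J(\bar u)-T_2(h)\\
=\frac12\int(1-V\bar\varphi)(v^2-z^2)\,dx
-\int V\bar\varphi\Big(e^v-1-v-\frac{v^2}2\Big)dx .
\end{multline}
Note that $8/q\le\theta/4\le1/4$. By Lemma~\ref{lem:lin}, (G2), and Step 1,
\[
\norm{v-z}_{L^\infty}\le CN^{7/4},\qquad
\int W|v|\,dx\le C\norm{Wv^2}_{L^1}^{1/2}\le CN^{7/8}.
\]
So the first integral in \eqref{rem} is $O(N^{21/8})$. The modulus of the second is
at most
\[
\int|\bar\varphi|W|v|^3dx\le\norm{\bar\varphi v}_{L^q}\norm{Wv^2}_{L^{q'}}
\le CN^{2+\theta/4}.
\]
Hence \eqref{rem} is $o(N^2)$. Moreover,
$\norm z_{L^2}^2=\norm v_{L^2}^2+o(N^2)$. Lemma~\ref{lem:cone} and \eqref{graph}
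then give $T_2(h)\ge\frac12\min\{1,\gamma\}N^2-o(N^2)$, which completes the proof.
\end{proof}

\section{Counterexamples and lower bounds}\label{sec:sharp}

Throughout the constructions, $f_0=0$ and $\bar u=0$, so that $\bar y=0$. As is
customary when building test problems \cite{Troltzsch}, we prescribe the adjoint
state. Given $\varphi\in C_c^\infty(\Omega)$, we take
\begin{equation}\label{target}
y_d:=\Delta\varphi-\varphi\in C_c^\infty(\Omega).
\end{equation}
Then $\bar\varphi=\varphi$ and $d_i=\varphi(x_i)$. With $y=S(\mu)$, the state
equation gives
\begin{equation}\label{Fid}
F(\mu)-F(0)=\int\varphi\,d\mu+\frac12\norm y_{L^2}^2-\int\varphi\,(e^y-1-y)\,dx .
\end{equation}
We denote the Taylor terms and remainders of $F$ at $0$ by
\[
P_j(\mu):=\frac1{j!}F^{(j)}(0)\mu^j,\qquad R_j:=F-\sum_{l=0}^{j-1}P_l .
\]

\subsection{Reduction to a source at the accumulation point}

Fix $a\in\Omega$ and a closed disc $B\subset\Omega$ centered at $a$. Let
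$g_\xi:=S'(0)\delta_\xi\ge0$ be the Green function of $-\Delta+1$. We have
$g_\xi=K(\cdot-\xi)-r_\xi$, where $K$ is the fundamental solution in $\R^2$. By the
maximum principle, $\xi\mapsto r_\xi$ is $C^1$ from $\Omega$ to $L^\infty$. Near
the origin,
\begin{equation}\label{K}
K(x)=\frac1{2\pi}\ln\frac1{|x|}+O(1),\qquad
\nabla K(x)=-\frac{x}{2\pi|x|^2}+O(1).
\end{equation}
Thus $\xi\mapsto g_\xi$ is $C^1$ into $L^{3/2}$ and continuous into $L^3$.
Interpolation gives
\begin{equation}\label{holder}
\norm{g_\xi-g_a}_{L^2}^2\le C|\xi-a|\qquad(\xi\in B).
\end{equation}
It also follows that the symmetric kernel
\[
H(\xi,\xi'):=\int(1-\varphi)g_\xi g_{\xi'}\,dx
\]
is $C^1$ on $\Omega\times\Omega$. By \eqref{der},
\begin{equation}\label{P2}
P_2(\mu_h)=\frac12\sum_{i,j}H(x_i,x_j)h_ih_j,\qquad P_2(\delta_a)=\frac12H(a,a).
\end{equation}

The first lemma allows us to prescribe finitely many derivatives of $F$ in the
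direction $\delta_a$ without changing $\varphi$ at the source points.

\begin{lemma}\label{lem:jet}
Let $k\ge1$. The vector
\[
\mathcal J_k(\varphi):=\big(\nabla_\xi H(a,a),\,P_2(\delta_a),\dots,
P_{k+1}(\delta_a)\big)\in\R^2\times\R^k
\]
depends affinely on $\varphi$. If $Z\subset\Omega$ is a compact set of measure zero
and $\chi\in C_c^\infty(\Omega)$, then $\mathcal J_k$ maps
$\chi+C_c^\infty(\Omega\setminus Z)$ onto $\R^2\times\R^k$.
\end{lemma}

\begin{proof}
Put $\Lambda:=G\delta_a$ and $y_t:=S(t\delta_a)=t\Lambda+v_t$. By
Proposition~\ref{prop:analytic}, $v_t$ is analytic in $t$ with values in
$C(\overline\Omega)$, and $v_0=0$. For $j\ge2$, let $E_j$ be the coefficient of
$t^j$ in $e^{y_t}-1-y_t$. It is a polynomial in $\Lambda$ with bounded coefficients
and leading term $\Lambda^j/j!$. Put also $E:=g_a\nabla_\xi g_\xi|_{\xi=a}$. By
\eqref{Fid} and the definition of $H$,
\[
\mathcal J_k(\varphi)=\mathcal J_k(0)-\int\varphi\,(E,E_2,\dots,E_{k+1})\,dx .
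\]

Suppose that the map is not onto. Then a nontrivial combination
$b\cdot E+\sum_jb_jE_j$ annihilates $C_c^\infty(\Omega\setminus Z)$, and so it
vanishes a.e. Let $\varrho:=|x-a|\to0$. The function $E_j$ is of exact order
$\ln^j(1/\varrho)$. If $b\ne0$, then \eqref{K} shows that $b\cdot E$ is of exact
order $\varrho^{-1}\ln(1/\varrho)$ in a narrow sector around the direction $b$.
These orders are all different, so all the coefficients vanish. This is a
contradiction.
\end{proof}

The second lemma bounds the effect of moving all the mass to $a$.

\begin{lemma}\label{lem:move}
Fix $\varphi$ and $j\ge2$, and let $\Psi$ be $P_j$ or $R_j$. There are $C,r>0$,
independent of the points $x_i$, with the following property. If $\norm h_1\le r$
and $x_i\in B$ whenever $h_i\ne0$, then
\[
|\Psi(\mu_h)-\Psi(t\delta_a)|\le C\norm h_1^{j-1}m(h),
\]
where $t:=\sum_ih_i$ and $m(h):=\sum_i|h_i||x_i-a|$.
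\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lin} and Proposition~\ref{prop:analytic},
$\mu\mapsto\varphi_\mu$ is analytic near $0$ with values in $C(\overline\Omega)$.
We have
\[
\varphi_\mu=G\big(S(\mu)-y_d-e^{S(\mu)}\varphi_\mu\big),
\]
and the argument of $G$ is analytic with values in $L^4$. By (G2),
$\mu\mapsto\varphi_\mu$ is therefore analytic with values in $C^1(B)$.

In view of \eqref{der}, $\Psi'(\mu)$ is represented by the corresponding Taylor
term, or Taylor remainder, of this map. Call that function $\psi_\mu$. Then
$\norm{\psi_\mu}_{C^1(B)}\le C\norm\mu_{\M}^{j-1}$. The measures
$\mu^s:=(1-s)t\delta_a+s\mu_h$, $0\le s\le1$, have norm at most $\norm h_1$, and
\[
\Psi(\mu_h)-\Psi(t\delta_a)
=\int_0^1\sum_ih_i\big(\psi_{\mu^s}(x_i)-\psi_{\mu^s}(a)\big)\,ds .
\]
The estimate follows.
\end{proof}

\subsection{A coercive Hessian without local optimality}

\begin{theorem}\label{thm:main}
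Let $\Omega$, $\nu>0$, and $\varepsilon>0$ be arbitrary, and let $f_0=0$. Let the
box satisfy {\rm(A2)}, $\alpha\le0\le\beta$, and $\limsup_nn^2w_n^*>0$. Then there
are points $x_i\in\Omega$ with $\inf_ii^3\rho_i>0$ and a target
$y_d\in C_c^\infty(\Omega)$ such that
\begin{equation}\label{hess}
J'(0)=0,\qquad \big|J''(0)h^2-\nu\norm h_2^2\big|\le\varepsilon\norm h_2^2
\quad\text{for all }h\in\ell^1,
\end{equation}
and $0$ is not a local minimizer of \eqref{P}.
\end{theorem}

\begin{proof}
\emph{Step 1: the target.}
We have $\Theta\le\Theta_\beta+\Theta_{-\alpha}$. By Lemma~\ref{lem:seq}(b), for
one of the pairs $(b,\varsigma)=(\beta,1)$ and $(b,\varsigma)=(-\alpha,-1)$ there
are $c_1>0$ and $\lambda_n\downarrow0$ such that
\begin{equation}\label{large}
\Theta_b(\lambda_n)^2\ge c_1\lambda_n .
\end{equation}
Lemma~\ref{lem:jet} provides $\varphi\in C_c^\infty(\Omega\setminus\{a\})$ with
\[
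\nabla_\xi H(a,a)=(1,0),\qquad P_2(\delta_a)=0,\qquad
P_3(\delta_a)=-2\varsigma\nu/c_1 .
\]
Define $y_d$ by \eqref{target}.

\emph{Step 2: the points.}
We place the points on the zero set of $H(\cdot,a)$. By \eqref{P2} and the implicit
function theorem, this set is, near $a$, a $C^1$ curve $s\mapsto a+(\zeta(s),s)$
with $\zeta(0)=0$. For small $\sigma>0$, put
\[
x_i:=a+\big(\zeta(\sigma i^{-2}),\sigma i^{-2}\big).
\]
These points lie in $B$ and outside the support of $\varphi$, so $J'(0)=0$. Their
second coordinates show that $\inf_ii^3\rho_i>0$. Moreover,
$\sum_i|x_i-a|\le C\sigma$. Here and below, $C$ does not depend on $\sigma$.

\emph{Step 3: the Hessian.}
For $h\in\ell^1$, write $z_h=tg_a+\tilde z$, where $t=\sum_ih_i$ and
$\tilde z=\sum_ih_i(g_{x_i}-g_a)$. Since $H(a,a)=H(x_i,a)=0$, all terms containing
$t$ drop out of $\int(1-\varphi)z_h^2\,dx$. By \eqref{holder} and the
Cauchy--Schwarz inequality,
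\[
\big|J''(0)h^2-\nu\norm h_2^2\big|=\Big|\int(1-\varphi)\tilde z^2dx\Big|
\le C\norm h_2^2\sum_i\norm{g_{x_i}-g_a}_{L^2}^2\le C\sigma\norm h_2^2 .
\]
This proves \eqref{hess} for small $\sigma$.

\emph{Step 4: descent.}
Let $h_i:=\varsigma\min\{\lambda_n,b_i\}$, which defines a feasible $h$. Put
$t_n:=\norm h_1=\Theta_b(\lambda_n)$, so that $t_n\to0$. Then
$\norm h_2^2\le\lambda_nt_n$ and $m(h)\le C\sigma\lambda_n$. Lemma~\ref{lem:move}
with $\Psi=R_2$ gives
\[
J(h)-J(0)\le\Big(\frac\nu2+C\sigma\Big)\lambda_nt_n+R_2(\varsigma t_n\delta_a),
\qquad
R_2(\varsigma t_n\delta_a)=-\frac{2\nu}{c_1}t_n^3+O(t_n^4).
\]
Fix $\sigma$ so small that also $C\sigma\le\nu/2$. By \eqref{large},
$\lambda_n\le t_n^2/c_1$. Hence
$J(h)-J(0)\le-\nu t_n^3/c_1+O(t_n^4)<0$ for all large $n$.
\end{proof}

If $\varepsilon<\nu$, then in this example $0$ is a strict local minimizer of $J$
on every finite-dimensional subspace of $\ell^1$. So no necessary condition derived
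solely from local optimality on such subspaces can detect the failure, whatever
its order.

\subsection{Conditions of arbitrary order}

From now on the points are given, and only the target is at our disposal.

\begin{proposition}\label{prop:model}
Assume {\rm(A3)} and that infinitely many $w_i$ are positive. For every $k\ge2$ and
$\kappa\in\R$, there is $y_d\in C_c^\infty(\Omega)$ with the following properties.
\begin{itemize}
\item[(a)] The point $\bar u=0$ satisfies \eqref{SC} and \eqref{Tk}. If $\kappa>0$,
it also satisfies \eqref{QG}.
\item[(b)] For every small $\lambda>0$ there is $h^\lambda\in U_{ad}$ such that
$t:=\norm{h^\lambda}_1$ satisfies
\begin{equation}\label{test}
\tfrac12\Theta(\lambda)\le t\le\Theta(\lambda),\qquad
J(h^\lambda)-J(0)\le\nu\lambda t+\kappa t^{k+1}+Ct^{k+2}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Put $Z:=\{a,x_1,x_2,\dots\}$ and $\epsilon_i:=|x_i-a|$. By Lemma~\ref{lem:jet},
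there is $\varphi^0\in C_c^\infty(\Omega\setminus Z)$ for which
\begin{equation}\label{jet}
\nabla_\xi H(a,a)=3\omega,\qquad P_2(\delta_a)=\dots=P_k(\delta_a)=0,\qquad
P_{k+1}(\delta_a)=\kappa .
\end{equation}
Its kernel $H^0$ is symmetric and $C^1$, and it vanishes at $(a,a)$. By (A3), there
is $n_0$ such that $x_i\in B$ and $H^0(x_i,x_j)\ge2(\epsilon_i+\epsilon_j)$ for all
$i,j>n_0$.

We now make the first $n_0$ constraints strongly active. By Lemma~\ref{lem:jet},
there is $\varphi^1$ that also satisfies \eqref{jet}, equals $1$ at
$x_1,\dots,x_{n_0}$, and vanishes on the rest of $Z$. Its kernel obeys
$|H^1(x_i,x_j)|\le C(\epsilon_i+\epsilon_j)$ for $i,j>n_0$. Take
$\varphi:=(1-\tau_0)\varphi^0+\tau_0\varphi^1$ with small $\tau_0>0$. Then
\eqref{jet} holds, $d_i=\tau_0$ for $i\le n_0$, and
\begin{equation}\label{pos}
d_i=0,\qquad H(x_i,x_j)\ge\epsilon_i+\epsilon_j\qquad\text{for }i,j>n_0 .
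\end{equation}

(a) The point $0$ is stationary. If $0<\tau<\tau_0$, every $h\in C_0^\tau$ is
nonnegative and supported on $\{i>n_0\}$. So \eqref{P2} and \eqref{pos} give
\eqref{SC} with $\gamma=\nu$.

Let now $h\ge0$ be small. Write $h=h'+h''$, where $h''$ consists of the first $n_0$
components, and put $t:=\norm{h'}_1$ and $m:=m(h')$. By \eqref{P2} and \eqref{pos},
$P_2(\mu_{h'})\ge tm$. Lemma~\ref{lem:move} and \eqref{jet} give
\[
|P_j(\mu_{h'})|\le Ct^2m\quad(3\le j\le k),\qquad
R_3(\mu_{h'})\ge\kappa t^{k+1}-Ct^{k+2}-Ct^2m .
\]
Hence $\Psi(\mu_{h'})\ge0$ for $\Psi=P_2+\dots+P_k$. If $\kappa>0$, the same holds
for $\Psi=R_2=P_2+R_3$. In both cases
\[
P_1(\mu_h)+\Psi(\mu_h)\ge\tau_0\norm{h''}_1+\Psi(\mu_{h'})
-C\norm h_1\norm{h''}_1\ge0 .
\]
This proves \eqref{Tk} and, for $\kappa>0$, also \eqref{QG}, both with
$\gamma=\nu/2$.

(b) Let $C$ be the constant of Lemma~\ref{lem:move} for $R_2$. Choose $n_1\ge n_0$
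with $C\sum_{i>n_1}\epsilon_i\le\nu/2$. Set $h_i^\lambda:=\min\{\lambda,w_i\}$ for
$i>n_1$, and $h_i^\lambda:=0$ otherwise. Then
$\Theta(\lambda)-n_1\lambda\le t\le\Theta(\lambda)$, and Lemma~\ref{lem:seq}(a)
gives the first part of \eqref{test}. Since
$\norm{h^\lambda}_2^2\le\lambda t$ and $Cm(h^\lambda)\le\nu\lambda/2$, we have
$J(h^\lambda)-J(0)\le\nu\lambda t+R_2(t\delta_a)$. The second part now follows from
\eqref{jet}.
\end{proof}

\begin{theorem}\label{thm:order}
Assume {\rm(A3)} and let $k\ge2$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $w_n^*=o(n^{-k/(k-1)})$.
\item[(ii)] For every $y_d\in L^2$, each $\bar u\in U_{ad}$ satisfying \eqref{Tk}
is a local minimizer of \eqref{P}.
\end{itemize}
For $k=2$, the equivalence also holds with \eqref{SC} in place of \eqref{Tk}.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} shows that (i) implies (ii), in both versions. Suppose that
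(i) fails. Then infinitely many $w_i$ are positive. By Lemma~\ref{lem:seq}(b),
there are $c_1>0$ and $\lambda_n\downarrow0$ with
$(\Theta(\lambda_n)/2)^k\ge c_1\lambda_n$. Apply Proposition~\ref{prop:model} with
$\kappa=-2\nu/c_1$. The point $0$ satisfies \eqref{SC} and \eqref{Tk}. For
$\lambda=\lambda_n$ we have $\lambda\le t^k/c_1$ in \eqref{test}, so that
\[
J(h^{\lambda_n})-J(0)\le-\frac{\nu}{c_1}t^{k+1}+Ct^{k+2}<0
\]
for large $n$. Hence $0$ is not a local minimizer.
\end{proof}

Under (A3) with $w_i=i^{-s}$, $s>1$, the test of order $k\ge2$ is therefore valid
exactly when $k>s/(s-1)$. For $w_i=1/(i\ln^3(i+1))$, which is compatible with
\eqref{log}, it is valid for no $k$.

The next result shows that $\tau>0$ is needed in Theorems~\ref{thm:suff} and
\ref{thm:graph}, however fast the widths decay. It is a counterpart for \eqref{P}
of Dunn's example \cite{Dunn}.

\begin{proposition}\label{prop:cone}
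Assume {\rm(A3)} and that infinitely many $w_i$ are positive. Then there is
$y_d\in C_c^\infty(\Omega)$ such that $0$ is stationary, its critical cone is
$\{0\}$, and $0$ is not a local minimizer.
\end{proposition}

\begin{proof}
With $Z$ as in the proof of Proposition~\ref{prop:model}, choose
$\varphi^0\in C_c^\infty(\Omega\setminus Z)$ for which $P_2(\delta_a)=-1$. Choose
disjoint sets $I_n\subset\{i\mid w_i>0\}$ with $n$ elements each, and put
$\lambda_n:=\min_{i\in I_n}w_i$. Take $0\le\chi_i\in C_c^\infty(B(x_i,\rho_i))$
with $\chi_i(x_i)=1$. Let $d_i>0$ be so small that
$d_i\norm{\chi_i}_{C^i}\le2^{-i}$, and that $d_i\le\lambda_n$ if $i\in I_n$.

Then $\varphi:=\varphi^0+\sum_id_i\chi_i$ belongs to $C_c^\infty(\Omega)$, and
$\varphi(x_i)=d_i>0$ for all $i$. So $0$ is stationary with critical cone $\{0\}$.
As $\varphi\ge\varphi^0$, we still have $P_2(\delta_a)\le-1$.

Let $h$ equal $\lambda_n$ on $I_n$ and $0$ elsewhere, and put $t:=n\lambda_n$.
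Since $\min I_n\to\infty$, we have $t\le\sum_{i\in I_n}w_i\to0$. By \eqref{P2} and
the continuity of $H$,
\[
J(h)-J(0)\le\Big(1+\frac\nu2\Big)\frac{t^2}n-(1-o(1))t^2<0
\]
for large $n$.
\end{proof}

\subsection{The sharp modulus of stability}

Suppose that the inequality in \eqref{QG} holds on the compact set
$\mathcal U:=\{u\in U_{ad}\mid\norm{u-\bar u}_1\le r\}$, where $r>0$. Given a
target $\tilde y_d$ with $\norm{\tilde y_d-y_d}_{L^2}\le\varepsilon$, let
$\tilde J$ be the corresponding cost, and let $\tilde u$ be any minimizer of
$\tilde J$ over $\mathcal U$.

\begin{theorem}\label{thm:stab}
\begin{itemize}
\item[(a)] There is $C>0$, independent of $\varepsilon$, $\tilde y_d$, and
$\tilde u$, such that
\[
\norm{\tilde u-\bar u}_1+\norm{S(\tilde u)-\bar y}_{L^2}\le C\Theta(\varepsilon),
\qquad\norm{\tilde u-\bar u}_2^2\le C\varepsilon\Theta(\varepsilon).
\]
\item[(b)] Assume {\rm(A3)}, that infinitely many $w_i$ are positive, and that
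$w_n^*=O(n^{-s})$ for some $s>1$. Then there are $y_d\in C_c^\infty(\Omega)$ and
$c>0$ such that $\bar u=0$ satisfies \eqref{SC} and \eqref{QG}, and for
$\tilde y_d=y_d+\varepsilon|\Omega|^{-1/2}$ and all small $\varepsilon>0$,
\[
\norm{\tilde u}_1\ge c\,\Theta(\varepsilon),\qquad
\norm{S(\tilde u)}_{L^2}\ge c\,\Theta(\varepsilon).
\]
Here $\Theta(\varepsilon)/\varepsilon\to\infty$. If $w_n^*\asymp n^{-s}$, then
$\norm{\tilde u}_1\asymp\varepsilon^{1-1/s}$ and
$\norm{\tilde u}_2\asymp\varepsilon^{1-1/(2s)}$.
\end{itemize}
\end{theorem}

\begin{proof}
For every $u\in U_{ad}$,
\begin{equation}\label{pert}
\tilde J(u)-\tilde J(\bar u)=J(u)-J(\bar u)-\int(\tilde y_d-y_d)(S(u)-\bar y)\,dx .
\end{equation}

(a) Put $h:=\tilde u-\bar u$. By \eqref{pert}, \eqref{QG}, and \eqref{lip},
$\norm h_2^2\le L\varepsilon\norm h_1$ for some constant $L$. Inequality
\eqref{split} with $\lambda=2L\varepsilon$ gives
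$\norm h_1\le2\Theta(2L\varepsilon)\le C\Theta(\varepsilon)$. The other two bounds
follow.

(b) Choose $k\ge2$ with $k/(k-1)<s$, so that $\Theta(\lambda)^k=o(\lambda)$. Take
$y_d$ from Proposition~\ref{prop:model} with $\kappa=1$. The function
$\xi\mapsto\int g_\xi\,dx$ is continuous and positive on $\Omega$. Hence there is
$c_2>0$ such that, for small $h\ge0$,
\[
|\Omega|^{-1/2}\int S(h)\,dx
=|\Omega|^{-1/2}\sum_ih_i\int g_{x_i}\,dx+O(\norm h_1^2)\ge c_2\norm h_1 .
\]
Let $\lambda:=c_2\varepsilon/(4\nu)$ and $t:=\norm{h^\lambda}_1$. For small
$\varepsilon$ we have $h^\lambda\in\mathcal U$. Using $J(\tilde u)\ge J(0)$,
\eqref{pert}, and \eqref{test}, we get
\[
-\varepsilon\norm{S(\tilde u)}_{L^2}\le\tilde J(\tilde u)-\tilde J(0)
\le\tilde J(h^\lambda)-\tilde J(0)\le t\big(\nu\lambda+2t^k-c_2\varepsilon\big)
\le-\tfrac12c_2\varepsilon t .
\]
Since $t\ge\frac12\Theta(\lambda)\ge c\,\Theta(\varepsilon)$, this is the lower
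bound for the state. The bound for $\norm{\tilde u}_1$ follows from \eqref{lip}.

If $w_n^*\asymp n^{-s}$, then $\Theta(\lambda)\asymp\lambda^{1-1/s}$. In
\eqref{split}, take $\lambda=c'\varepsilon$ with $c'>0$ so small that
$\Theta(\lambda)\le\frac12\norm{\tilde u}_1$. This gives
$\norm{\tilde u}_2^2\ge c\,\varepsilon^{2-1/s}$. The matching upper bounds come
from (a).
\end{proof}

In contrast, under \eqref{graph} and for small $r$, Theorem~\ref{thm:graph} and
\eqref{pert} give the Lipschitz estimate
$\norm{\tilde u-\bar u}_2+\norm{S(\tilde u)-\bar y}_{L^2}\le C\varepsilon$.

\section{Conclusions}

For $\nu>0$ and upper bounds less than $4\pi$, the rate $w_n^*=o(n^{-2})$ makes
$\ell^2$-coercivity on the extended critical cone a sufficient condition for all
data, and every other box containing the origin admits a counterexample. The
corresponding rate for the test of order $k$ is $o(n^{-k/(k-1)})$, which is exact
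under (A3). Even when the test is valid, it need not yield Lipschitz stability.
Adding the linearized state to the norm removes both defects. Our counterexamples
use sources that accumulate at an interior point along a particular curve or
within a sector. We do not claim that the thresholds are necessary for every
configuration of points, and a no-gap condition for a general configuration is not
obtained here.

\appendix
\section{Some estimates for summable sequences}

The following thresholding estimates are of a kind that is standard in nonlinear
approximation; cf.\ \cite{DeVore}.

\begin{lemma}\label{lem:seq}
Let $0\le w\in\ell^1$ and $k\ge2$.
\begin{itemize}
\item[(a)] $\Theta(\lambda)\to0$ as $\lambda\to0$, and
$\Theta(c\lambda)\le\max\{1,c\}\Theta(\lambda)$ for $c>0$. If infinitely many $w_i$
are positive, then $\Theta(\lambda)/\lambda\to\infty$ as $\lambda\to0$. If
$|h_i|\le w_i$ for all $i$, then
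\begin{equation}\label{split}
\norm h_1\le\Theta(\lambda)+\lambda^{-1}\norm h_2^2\qquad\text{for all }\lambda>0.
\end{equation}
\item[(b)] \eqref{Wk} holds if and only if $\Theta(\lambda)^k=o(\lambda)$ as
$\lambda\to0$. If $w_n^*\asymp n^{-s}$ with $s>1$, then
$\Theta(\lambda)\asymp\lambda^{1-1/s}$ as $\lambda\to0$.
\item[(c)] Under \eqref{Wk}, $\norm h_1^{k+1}=o(\norm h_2^2)$ as $\norm h_1\to0$
subject to $|h_i|\le w_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The two limits follow from dominated and monotone convergence, and the scaling
inequality holds termwise. For \eqref{split}, note that
$|h_i|\le\min\{\lambda,w_i\}$ if $|h_i|\le\lambda$, and that
$|h_i|\le h_i^2/\lambda$ otherwise.

(b) For every $n$, we have $\Theta(\lambda)\ge n\min\{\lambda,w_n^*\}$. If
$\Theta(\lambda)^k=o(\lambda)$, the choice $\lambda=w_n^*$ gives
$n^k(w_n^*)^{k-1}\to0$, which is \eqref{Wk}. Conversely, if $w_n^*\le An^{-s}$ for
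all $n>n_0$, then
\[
\Theta(\lambda)\le n_0\lambda+\int_0^\infty\min\{\lambda,Ax^{-s}\}\,dx
=n_0\lambda+\frac s{s-1}A^{1/s}\lambda^{1-1/s}.
\]
Under \eqref{Wk}, we may take $s=k/(k-1)$ and $A$ arbitrarily small, which gives
$\Theta(\lambda)^k=o(\lambda)$. The last assertion follows from the same two
bounds, with $n\asymp\lambda^{-1/s}$ in the lower one.

(c) Fix $A>0$, and put $t:=\norm h_1$ and $\lambda:=At^k$. By (b),
$\Theta(\lambda)\le t/2$ for small $t$. Then \eqref{split} gives
$\norm h_2^2\ge\frac A2t^{k+1}$. As $A$ is arbitrary, the claim follows.
\end{proof}

\end{document}
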